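# Moat Linkage: a Nearly Instance-optimal Multistart Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistart method draws a uniform sample and selects the points from which local searches are started. Locatelli and Schoen asked which selection rules are the best ones. We compare a new rule, function by function, with every method that finds the well separated peaks of all continuous functions by a prescribed deadline. The competitor may be designed for the function at hand.

Suppose that the deadline is proportional to that of pure Multistart, and that the objective is continuous with level sets of measure zero. If the competitor decides from the sample alone, as Simple Linkage does, the expected number of searches of our rule is at most one plus a constant times that of the competitor. The constant depends neither on the objective nor on the dimension $d\ge2$. If the competitor also uses the outcomes of its searches, the same bound holds for the searches caused by false alarms. Our rule uses only comparisons of function values. It needs a sample larger by a logarithmic factor, which we prove to be unavoidable.

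A delayed variant starts, with prescribed probability, exactly one search per interior local optimum of any analytic objective with finitely many local optima, provided that its delay parameter is large enough. Some delay is necessary even for polynomials.

**Key words:** Multistart, Multi Level Single Linkage, Instance optimality, Local searches, Remez inequality

## Introduction and basic definitions

We wish to locate the local maxima of a continuous function $f$ on $\Omega:=[0,1]^d$, $d\ge2$. Let $\mu$ be Lebesgue measure, and let $C_f(x)$ be the connected component of $x$ in $\{f\ge f(x)\}$.

We call $z$ a *local optimum* if, for some closed ball $U$ centered at $z$, $f$ is constant on the component of $z$ in $U\cap\{f\ge f(z)\}$. This is the usual notion of a local maximum wherever the upper level sets are locally connected, in particular for analytic functions. The wider definition only ensures that every continuous function admits a local search (lemma 7 in the Appendix).

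A *local search* is a Borel map $L$ such that $L(x)$ is a local optimum belonging to $C_f(x)$. Thus a search cannot cross ground lower than its starting point. A *problem* is a pair $(f,L)$. We say that $f$ has *null level sets* if $\mu(f=t)=0$ for all $t$.

At time $i$ a *method* receives an independent uniform point $X_i$ and the value $f(X_i)$. It may then start searches from any points sampled so far, and it observes their end points and the values there. Its decisions may be randomized and are otherwise arbitrary. It is *oblivious* if they do not depend on the outcomes of the searches. We write $N_{\mathcal A}(n)$ for the expected number of searches started by method $\mathcal A$ up to time $n$.

Pure Multistart starts a search from every point. Clustering methods try to find the same optima with fewer searches, ideally one per optimum. At the end of their analysis of Simple Linkage, Locatelli and Schoen (1996) ask which methods are in some sense the best. We answer this question in the sense of instance optimality (Fagin, Lotem and Naor, 2003): a single method is compared with all the others on each problem separately.

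### Simple Linkage and Multi Level Single Linkage

Both methods start a search from a point which has no better sample point within a distance of order $(\log n/n)^{1/d}$, where $n$ is the sample size. Multi Level Single Linkage (MLSL) periodically applies the test to the whole sample (Rinnooy Kan and Timmer, 1987a; 1987b). Simple Linkage (SL) applies it to the last point only. As defined in (Locatelli and Schoen, 1996), both are oblivious.

The classical guarantee is that the total number of searches is finite. It has been obtained in two ways.

- For SL, a point counts as better even if it is worse by a tolerance $\epsilon>0$, so that function values are eventually ignored. See also (Locatelli and Schoen, 1999).
- For MLSL and its descendants (Larson and Wild, 2018; Jaiswal and Larson, 2021), $f$ is smooth with separated stationary points, and searches are suppressed in a fixed neighborhood of the optima already found. The separation hypothesis is relaxed in (Locatelli, 1998).

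Below, SL and MLSL denote the rules without either tolerance.

The results just quoted do not say how many searches a given problem requires, and we know of no earlier lower bound for this number which is valid for all methods. Competitive guarantees are known for a different task, that of allocating running time to restarts (Luby, Sinclair and Zuckerman, 1993; György and Kocsis, 2011).

### Peaks and deadlines

A comparison is meaningful only among methods which are obliged to find something. Let $B$ be an open, bounded, convex set, symmetric about the origin. A *window* is a set $W=c+3\overline B$ contained in the interior of $\Omega$. Its *inside* and its *moat* are

$$I:=c+B,\qquad M:=W\setminus I .$$

The integers $h=2,4,8,\dots$ are called *orders*. We fix families of windows $\mathcal W_2\subset\mathcal W_4\subset\cdots$ and a constant $\kappa$ such that

$$|\mathcal W_h|\le h^\kappa,\qquad \mu(I)\ge 1/h\quad\text{for all } W\in\mathcal W_h .$$

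We assume that $\mathcal W_h$ contains all the *cubic windows* with $\mu(I)\ge1/h$. These are given by $B=(-R,R)^d$, $R=2^{-j}$, $c\in R\mathbb Z^d$. If there are no others, $\kappa=d+2$ suffices. To accommodate badly scaled problems one may add, for instance, the ellipsoids with $\mu(I)\ge 1/h$ whose center and defining matrix have entries in $h^{-2}\mathbb Z$.

We say that $f$ has a *peak of order $h$* in $W\in\mathcal W_h$ if the *cap*

$$\{x\in I: f(x)>\max\nolimits_M f\}$$

has measure at least $1/h$. A search started in the cap ends in the cap.

A method has *deadline* $T(\cdot)$ if, for every problem and every peak of order $h$, with probability at least $1/2$ it has found an optimum in the cap by time $T(h)$. Multistart has deadline $h$. For cubic windows MLSL has deadline $O(h\log h)$, because once its threshold is below $2R$ it accepts the best sample point of the cap.

Nothing else is required of a competitor. In particular, a complete description of one problem may be built into it.

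### Moat Linkage

The proposed method, ML for short, has two parameters: a number $\delta\in(0,1/4]$ and a non-decreasing integer function $a(h)\ge1$. It is meant to compete with the methods having deadline $a(h)h$. The main case is that of a constant $a$. Put

$$s_h:=\left\lceil 32\,a(h)\log\frac{3h^{\kappa+1}}{\delta}\right\rceil. \tag{1}$$

The first $hs_h$ sample points are the *base points* of order $h$. Separately for each order, every base point carries a weight, initially 0, and may become *accepted*, after which it remains so.

At time $hs_h$ the pairs $(W,h)$, $W\in\mathcal W_h$, are examined one after the other, as follows. Here $s=s_h$, and ties in the ranking are broken by index.

1. Pass to the next pair unless $I$ contains $6s$ base points which are strictly better than every sample point in $M$. Let $S$ be the set of the $2s$ best base points in $I$, and let $\tau:=\min_S f$.
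2. Pass to the next pair if an optimum already found lies in $W$ and has value at least $\tau$.
3. If the total weight of $S$ is less than 1, raise an *alarm*: replace each weight $y$ in $S$ by $2y+1/(2s)$. A point whose weight grows by $\Delta$ is accepted with probability $1-\delta^{\Delta}$, independently of everything else.
4. If $S$ contains accepted points, start a search from the best of them, unless this was done before.

After step 3 the weight of $S$ is at least 1, and an alarm adds a total weight smaller than 2. Each search is *charged* to the alarm at which its starting point was first accepted for that order. An alarm is *false* if $W$ contains no local optimum of value at least $\tau$. Any other alarm concerns a window containing an optimum not yet discovered.

Requiring many points before a peak is taken seriously is akin to the pruning of small clusters in (Stuetzle, 2003). The multiplicative update of step 3 comes from online set covering (Alon et al., 2009).

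## 1. Theoretical comparison between ML and an arbitrary method

Our main results are the following three theorems.

THEOREM 1. *For every problem and every peak of order $h$, with probability at least $1-2\delta$ ML has found an optimum in the cap by time $8hs_{8h}$. With probability one it finds every isolated local optimum in the interior of $\Omega$.*

For constant $a$, ML thus has deadline $O(h\log h)$.

THEOREM 2. *Let $\mathcal A$ be any method with deadline $T(h)=a(h)h$, let $(f,L)$ be any problem with null level sets, and let $\bar h$ be an order. Put*

$$N:=N_{\mathcal A}(T(\bar h)),\qquad K:=32\log(1/\delta)\,\big(\log_2 (64a(\bar h))\big)^2 .$$

*The searches started by ML at orders $h\le\bar h$ satisfy the following bounds.*

*(i) The expected number of those charged to false alarms is at most $KN+1$.*

*(ii) If $\mathcal A$ is oblivious, the expected number of all of them is at most $KN+1$.*

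*(iii) If only cubic windows are used, then for arbitrary $\mathcal A$ the expected number of all of them is at most $11\cdot7^d\log(1/\delta)(\log_2\bar h)^2N+1$.*

*Finally, suppose that $f$ has finitely many local optima, that $a$ is bounded, and that $\mathcal A$, never stopped, starts a finite expected number of searches on $(f,L)$. Then ML, never stopped, almost surely starts finitely many.*

For constant $a$, the ratio $K$ does not depend on the problem, the dimension, the families of windows or the horizon. Against competitors with deadline $O(h\log h)$ it is $O((\log\log\bar h)^2)$.

THEOREM 3. *There are positive constants $c,C,h_0$, depending only on $d$, with the following property. Let a method have deadline $T$, and let $h\ge h_0$ be an order. Then there is a problem, with null level sets and a single local optimum, on which the method starts in expectation at least*

$$c\,h\exp(-C\,T(h)/h)$$

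*searches by time $T(h)$, while some oblivious method with deadline $2h$ starts none.*

On these problems ML with $a\equiv2$ starts at most one search in expectation. A method with deadline $o(h\log h)$ starts at least $h^{1-o(1)}$. So the logarithm in (1) cannot be avoided by any method which satisfies bounds like those of Theorem 2.

We begin with the first result.

*Proof.* Consider the pair $(W,8h)$ and let $s=s_{8h}$. The number of base points in the cap is binomial with mean at least $8s$. By Chernoff's bound it is at least $6s$, except with probability $e^{-s/4}\le\delta$.

In that case step 1 is passed and $S$ lies in the cap. If the examination ends at step 2, an optimum in the cap is already known. Otherwise the peak can be missed only if, after step 3, $S$ has weight at least 1 and no accepted point.

Condition on the whole sample, which determines $S$, and let $y(S)$ be the current weight of $S$. At each alarm the increments of the weights are determined by the past. Hence

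$$Z:=\delta^{-y(S)}\,\mathbf 1\{S\text{ has no accepted point}\},$$

stopped after the examination of the pair, is a non-negative martingale with initial value 1. Its final value is at least $1/\delta$ with probability at most $\delta$. This proves the first claim.

An isolated interior optimum $z$ is a strict local maximum (lemma 7). So it lies in the cap of a cubic window $W$ containing no other optimum. The cap is open, so this is a peak of every large order. By the Borel–Cantelli lemma, almost surely step 1 is passed for $W$, with $S$ in the cap, at all large orders. An alarm affects one order only, so the product of the martingales $Z$ of $k$ such orders is again a martingale. Hence $z$ is missed at all $k$ of them with probability at most $\delta^k$. Let $k\to\infty$. ∎

The second result rests on lemma 8. If a small change of $f$ would create a peak in $W$, the competitor cannot tell that the change was not made, and it has to search there. Its starting probabilities therefore form a fractional cover of such windows, with which the weights of ML can be compared.

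*Proof.* Fix an order $h\le\bar h$ and write $a=a(h)$, $s=s_h$, $T=ah$. Define

$$\psi(x):=\sum_{h/8<i\le T}P(\mathcal A\text{ starts a search from }X_i\text{ by time }T\mid X_i=x).$$

This is a deterministic function with $0\le\psi\le T$. For $W\in\mathcal W_h$ choose a level $t_W$ such that

$$H_W:=I\cap\{f>t_W\}\quad\text{has measure }1/h,$$

which is possible because the level sets are null. Put $D_W:=M\cap\{f>t_W\}$, and call $W$ *forcing* if $\int_{H_W}\psi\ge1/4$.

We claim that $W$ is forcing whenever $\mu(D_W)\le1/(8T)$ and one of the following holds:

- $W$ contains no local optimum of value at least $t_W$;
- $\mathcal A$ is oblivious.

In the first case $\max_Mf\ge t_W$, since otherwise the maximum of $f$ over $W$ would be such an optimum. In both cases, then, lemma 8 shows that $\mathcal A$ starts a search in $H_W$ by time $T$ with probability at least $3/8$. The probability that some $X_i$ with $i\le h/8$ lies in $H_W$ is at most $1/8$. The claim follows.

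Now consider the sample of ML. Call the pair $(W,h)$ *bad* if one of these events occurs:

- $H_W$ contains at least $2s$ base points;
- $\mu(D_W)>1/(8T)$, and $D_W$ contains no base point;
- $W$ is forcing, and the sum of $\psi/T$ over the base points in $H_W$ is less than $s/(8a)$.

The sum in the last event has independent terms in $[0,1]$ and mean at least $s/(4a)$. By Chernoff's bounds the three probabilities are at most $e^{-s/3}$, $e^{-s/(8a)}$ and $e^{-s/(32a)}$. By (1), the expected number of bad pairs of all orders is at most

$$\sum_h 3h^\kappa e^{-s_h/(32a(h))}\le\sum_h\frac{\delta}{h}=\delta. \tag{2}$$

Call an alarm *relevant* if it is false or if $\mathcal A$ is oblivious. Consider a relevant alarm at a pair which is not bad.

Fewer than $2s$ base points lie in $H_W$, so all of them belong to $S$, and $\tau\le t_W$. By step 1 the sample points in $M$ have values below $\tau$. Thus $D_W$ contains none of them, and $\mu(D_W)\le1/(8T)$. By the claim $W$ is forcing, so

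$$\sum_{X\in S}\frac{\psi(X)}T\ge\frac s{8a}.$$

Call a point *light* if its weight just before the alarm is less than $16a/s$. The weight of $S$ is less than 1, so fewer than $s/(16a)$ of its points are not light. Since $\psi/T\le1$,

$$\sum_{X\in S,\ X\text{ light}}\frac{\psi(X)}T\ge\frac s{16a}. \tag{3}$$

After $k$ updates a point has weight $(2^k-1)/(2s)$. It is therefore a light member of $S$ in at most $\log_2(64a)$ alarms. Let $Y_h$ be the number of relevant alarms of order $h$ at pairs which are not bad. Summing (3) and taking expectations gives

$$\frac{s}{16a}\,E\,Y_h\le\log_2(64a)\;E\sum_{i\le hs}\frac{\psi(X_i)}T=\log_2(64a)\,\frac sa\int_\Omega\psi .$$

The last integral is the expected number of searches which $\mathcal A$ starts by time $T$ from points with index in $(h/8,ah]$. An index $i$ lies in this range only if $i/a(\bar h)\le h<8i$, that is, for at most $\log_2(16a(\bar h))$ orders. Together with (2), this bounds the expected number of relevant alarms of orders $h\le\bar h$ by

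$$16\big(\log_2(64a(\bar h))\big)^2N+\delta .$$

Since $1-\delta^\Delta\le\Delta\log(1/\delta)$, the conditional expected number of points accepted at an alarm is at most $2\log(1/\delta)$. As $2\delta\log(1/\delta)<1$, we obtain (i) and (ii).

For (iii), we have seen that an alarm at a pair which is not bad requires $\mu(D_W)\le1/(8T)$. For every pair with this property, with probability at least $3/8$ a search of $\mathcal A$ starts or ends in $W$ by time $T$. This follows from lemma 8 if $\max_Mf\ge t_W$, and from the definition of a deadline otherwise. A point lies in the windows of at most $7^d(\log_2\bar h)^2$ cubic pairs of order at most $\bar h$. Hence there are at most $\frac{16}3\,7^d(\log_2\bar h)^2N$ pairs with this property, and (iii) follows as before.

If the local optima are finitely many, by Theorem 1 all the interior ones are found in finite time. Every later alarm is false. Letting $\bar h\to\infty$ in (i) proves the last assertion. ∎

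The third result is proved by a change of measure, in the manner of (Lai and Robbins, 1985).

*Proof.* For large $h$, choose at least $c_1h$ disjoint cubic windows in $(0,1/2)^d$ with

$$2/h\le\mu(I)<2^{d+1}/h,\qquad 6Rd<1/4,$$

where $c_1$ depends only on $d$. Divide $[0,1]$ into $J$ equal intervals and give them independent fair bits. Let $\varphi:[0,1]\to[0,1]$ be continuous and equal to the bit of each interval, except on a fixed set of measure $1/J$. Put

$$f(x):=\sum_jx_j+\tfrac12(1-x_1)\,\varphi(x_2).$$

This function is strictly increasing in $x_1$. Its level sets are null, its only local optimum is $z=(1,\dots,1)$, and $L\equiv z$. By lemma 9, an oblivious method with deadline $2h$ starts no search on it.

For each chosen window $W$ we construct a problem with a peak in $W$. Take $\eta,\chi,\zeta,V$ as in the proof of lemma 8. Let $\Phi:=1-\chi$ on $W$ and $\Phi:=(1-\chi)\varphi(x_2)$ elsewhere, and put

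$$g(x):=\sum_jx_j+\tfrac12(1-x_1)\Phi(x)+\zeta(x).$$

On $M$ we have $g=\sum x_j$, while $g\ge\sum x_j+1/4$ on $I\setminus V$. So for small $\eta$, $g$ has a peak of order $h$ in $W$.

Moreover $z\in C_g(x)$ for all $x\notin I\cup V$. For $x\in M$, follow the segment from $x$ to $z$. For $x\notin W\cup V$, use the detour in the proof of lemma 8. Hence $g$ has a local search which equals $z$ outside $I\cup V$.

Let $n=T(h)$. Let $P$ be the law of $n$ observations in which $X_i$ is uniform and its value is

$$\sum_jX_{ij}+\tfrac12(1-X_{i1})\xi_i,$$

with independent fair bits $\xi_i$. Let $P_W$ be the same law, except that $\xi_i=1$ when $X_i\in I$ and $\xi_i=0$ when $X_i\in M$. As $J\to\infty$ and $\eta\to0$, the laws of the observations of $f$ and of $g$, averaged over $\varphi$, converge in total variation to $P$ and $P_W$.

Let $E_W$ be the event that the method, when told that every search ends at $z$ with value $d$, starts a search in $I$ by time $n$. On $g$ it can find an optimum in the cap only by starting in $I\cup V$. Passing to the limit, we get $P_W(E_W)\ge1/2$.

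Let $\nu$ be the number of sample points in $W$. Then $dP_W/dP\le2^{\nu}$, and $\nu\le4n\mu(W)$ with probability at least $3/4$. Hence

$$P(E_W)\ge\tfrac14\,2^{-4n\mu(W)}\ge\tfrac14\,2^{-8\cdot6^d\,n/h}.$$

Sum over the disjoint windows. The number of starting points is at most $n$, so for large $J$ some realization of $\varphi$ forces at least half of the resulting expectation. ∎

### 1.1. An example, and the computational overhead

SL and MLSL can be far from optimal on very simple problems. Write $y=x-(\frac12,\dots,\frac12)$.

THEOREM 4. *Let $k\ge2$ and $f=-y_1^2-\sum_{j\ge2}y_j^{2k}$. Whatever the constant in their thresholds, SL and MLSL without tolerances start in expectation at least*

$$n^{(1-1/d)(1-1/k)-o(1)}$$

*searches by time $n$. ML with $a\equiv d2^d$ almost surely starts finitely many.*

*Proof.* Let $\alpha$ be the threshold at time $i$, and put $w:=1/(i\alpha^{d-1})=i^{-1/d+o(1)}$. The set $\{f\ge-w^2\}$ has measure of order $w^{1+(d-1)/k}$.

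If $x$ is in this set, all better points satisfy $|y_1|\le w$. Those within distance $\alpha$ of $x$ occupy a measure at most $2w(2\alpha)^{d-1}=2^d/i$. So $x$ passes the test with probability bounded away from 0. For SL, sum over $i\le n$. For MLSL, sum over the points tested at the last decision epoch.

The claim on ML follows from lemma 9 and the last assertion of Theorem 2. ∎

With cubic windows the overhead of ML is modest. A sample point or a known optimum lies in at most $7^d\log_2h$ windows of order $h$, and step 1 requires only the selection of order statistics. For fixed $d$, an order with $n$ base points is thus processed in $O(n\log n)$ operations. The numerical constants were chosen to keep the proofs short, and we report no experiments.

## 2. A generalization of Moat Linkage

Theorem 2 says when ML inherits finiteness from a competitor. Sometimes no fast method is finite.

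THEOREM 5. *Let $f=y_1^7-(y_2^2+\dots+y_d^2)\|y\|^4$. Although $f$ has no interior local optimum, every method with deadline $T(h)=o(h^{15/14})$ starts infinitely many searches on it with probability at least $1/2$.*

*Proof.* The only stationary point is $y=0$, and it is not an optimum. Take the cubic window with inside $\{\|y\|_\infty<R\}$, and the level $t=-R^7$. Below, $C$ denotes constants depending only on $d$.

The set $H=I\cap\{f>t\}$ contains the ball $\|y\|\le R^{7/6}/2$. So the least order $h$ with $\mu(H)\ge1/h$ satisfies $h\le CR^{-7d/6}$, and it tends to infinity as $R\to0$.

On $D=M\cap\{f>t\}$ we have $y_2^2+\dots+y_d^2\le CR^3$. Since $d\ge2$,

$$\mu(D)\le CR^{(3d-1)/2}\le CR^{5d/4}\le Ch^{-15/14}.$$

By lemma 8, a search is started in $I$ with probability at least $1/2-o(1)$. With probability at least $1/2$ this happens for infinitely many $R=2^{-j}$. Almost surely the point $y=0$ is never sampled, so infinitely many distinct searches are started. ∎

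The caps responsible for this behaviour fill a vanishing fraction of their windows. We therefore let ML wait longer before trusting such a cap. Given $\gamma\ge0$, the *delayed* method examines the pair $(W,h)$ as soon as the sample size is at least

$$hs_h\,\big(h\mu(W)\big)^\gamma. \tag{4}$$

The base points are unchanged, but step 1 uses all the sample points in $M$ available at that time.

The proofs of Theorems 1 and 2 make no use of the sequence in which the pairs are examined, and they allow additional points in $M$. So both theorems remain true, with the time in Theorem 1 given by (4) for the pair $(W,8h)$. For fixed $\gamma$, caps filling a fixed fraction of their window are delayed by a constant factor only.

THEOREM 6. *Suppose that, in a neighborhood of $\Omega$, one of the following holds:*

- *$f$ is real analytic and not constant;*
- *$f$ is of class $C^2$ with nondegenerate stationary points, and only cubic windows are used.*

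*Then there is $\gamma_f\ge1$ with the following properties. For a polynomial of degree $m$ one may take $\gamma_f=12dm$.*

*(i) If $\gamma\ge\gamma_f$, then with probability at least $1-\delta$ every search ever started ends at a new interior local optimum.*

*(ii) If $\gamma$ starts at 1 and is doubled whenever a search ends outside its window, then with probability at least $1-\delta$ this holds for all but at most $\lceil\log_2\gamma_f\rceil$ searches.*

*In both cases, almost surely the exceptions are finitely many and every isolated interior local optimum is found.*

If the local optima are finitely many, (i) gives exactly one search per interior optimum. Part (ii) requires no knowledge of $f$. For polynomials neither bound depends on the coefficients, on the distance between optima, or on their degeneracy.

*Proof.* Let $p$ be the exponent of lemma 10, and put $\gamma_f:=pd$. By step 2, a search which ends in its window finds a new interior optimum. So we only have to control the searches which leave their window.

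Fix a pair $(W,h)$, and write $s=s_h$, $\rho=h\mu(W)\ge3^d$. If $\mu(I)<4/h$, call the pair *bad* when $I$ contains at least $6s$ base points. Otherwise choose levels $t_1<t_2$ with

$$\mu(I\cap\{f>t_1\})=4/h,\qquad\mu(I\cap\{f>t_2\})=3/h ,$$

which is possible since $f$ has null level sets. Put $D:=M\cap\{f>t_1\}$, and call the pair bad when one of these events occurs:

- $I\cap\{f>t_1\}$ contains at least $6s$ base points;
- $I\cap\{f>t_2\}$ contains fewer than $2s$ base points;
- $\mu(D)\ge\rho^{-pd}/h$, and $D$ contains none of the first $\lceil hs\rho^{pd}\rceil$ sample points.

These have probabilities at most $e^{-s/3}$, $e^{-s/6}$ and $e^{-s}$, and the first bound also covers the case $\mu(I)<4/h$. As in (2), the expected number of bad pairs is at most $\delta$.

Suppose that a pair which is not bad is examined with $\gamma\ge\gamma_f$ and passes step 1. The $6s$-th best base point in $I$ has value at most $t_1$. So $D$ contains no sample point, and $\mu(D)<\rho^{-pd}/h$.

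If a boundary point $x$ of $c+2B$ had $f(x)\ge t_2$, lemma 10 would give $f>t_1$ on $x+\rho^{-p}B$. This set lies in $M$ and has measure at least $\rho^{-pd}/h$, a contradiction. Thus $f<t_2$ on the boundary of $c+2B$. All points of $S$ have values above $t_2$, so a search started in $S$ stays in $W$.

Hence, once $\gamma\ge\gamma_f$, only bad pairs can produce a search which leaves its window. With probability at least $1-\delta$ there are none, which proves (i) and (ii). Almost surely there are finitely many. Then $\gamma$ is eventually constant, every pair is examined, and the argument of Theorem 1 applies. ∎

## Conclusions

Once methods are required to find well separated peaks at the speed of Multistart, one rule is within a constant factor of every oblivious method on every problem with null level sets. It is within the same factor of every method as regards false alarms. The price is a logarithmic factor in the sample size, the same factor which appears in the thresholds of SL and MLSL, and no method with these properties can avoid it. With an additional delay, the rule attains one search per interior optimum, with prescribed probability, on analytic objectives with finitely many local optima.

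Several questions remain open. We do not know the best factor in Theorem 2(iii). We have not treated optima on the boundary of $\Omega$, or peaks separated only by thin or winding valleys. Our lower bounds also do not cover methods which choose their sample adaptively or use the intermediate iterates of their searches, as in (Larson and Wild, 2018).

## Appendix

LEMMA 7. *Every continuous $g$ has a local search $L_g$ such that $L_g(x)$ maximizes $g$ on $C_g(x)$. Every isolated local optimum in the interior of $\Omega$ is a strict local maximum.*

*Proof.* A maximizer of $g$ on $C_g(x)$ is a local optimum. Hausdorff limits of compact connected sets are connected, so $x\mapsto C_g(x)$ has closed graph. The measurable maximum theorem then provides a Borel selection of maximizers.

Let $z$ be isolated, and take the ball $U$ in the definition so small that it contains no other optimum. All points of the component of $z$ in $U\cap\{g\ge g(z)\}$ which are interior to $U$ are local optima, so this component is $\{z\}$. In the compact set $U\cap\{g\ge g(z)\}$, the point $z$ therefore has a relatively open and closed neighborhood interior to $U$. Any maximizer of $g$ on it is a local maximum, hence equals $z$. So this neighborhood is $\{z\}$. ∎

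LEMMA 8. *Let $(f,L)$ be a problem with null level sets, let $W\in\mathcal W_h$, and let $t$ be such that $H:=I\cap\{f>t\}$ has measure at least $1/h$. Put $D:=M\cap\{f>t\}$. Run a method with deadline $T$ on $(f,L)$ up to time $T(h)$. Let $E$ be the event that a search starts in $H$, and $F$ the event that a search ends in $W\cap\{f\ge t\}$.*

*(a) If $\max_Mf\ge t$, then $P(E\cup F)\ge\frac12-T(h)\mu(D)$.*

*(b) If the method is oblivious, then $P(E)\ge\frac12-T(h)\mu(D)$.*

*Proof.* We lower $f$ to the level $t$ on the moat, which creates a peak. We then add a high ring around the window, so that searches which used to pass through it can still reach the same end points.

Let $\eta>0$ be such that the closed $2\eta$-neighborhood of $W$ is interior to $\Omega$. Put

$$\Gamma:=\{x:\operatorname{dist}(x,W)=\eta\},\qquad V:=\{x:0<\operatorname{dist}(x,M)\le2\eta\},$$

and $\chi:=(1-\operatorname{dist}(\cdot,M)/\eta)_+$. Let $\zeta\ge0$ be continuous, zero outside $\{\eta/2<\operatorname{dist}(\cdot,W)<2\eta\}$, and larger than $\max f-\min f$ on $\Gamma$. Define

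$$g:=f-\chi\,(f-t)_++\zeta .$$

Then:

- $g\ge\min(f,t)$ everywhere, with equality on $M$;
- $I\cap\{g>t\}=H$;
- $g=f$ outside $D\cup V$;
- $g\ge f$ at distance at least $\eta$ from $W$, and $g>\max f$ on $\Gamma$.

(a) Here $\max_Mg=t$, so $g$ has a peak of order $h$ with cap $H$. Call $x$ *regular* if

$$x\notin H\cup D\cup V\quad\text{and}\quad L(x)\notin V\cup(W\cap\{f\ge t\}).$$

For regular $x$ we have $g(x)=f(x)$, and $g=f$ near $L(x)$. So $L(x)$ is a local optimum of $g$. We claim that it belongs to $C_g(x)$.

If $f(x)\le t$, this follows from $g\ge\min(f,t)$. If $f(x)>t$, both $x$ and $L(x)$ lie at distance more than $2\eta$ from $W$. If $C_f(x)$ does not meet $\Gamma$, then $g\ge f$ on it and we are done. Otherwise we make a detour: remove from $C_f(x)$ the points at distance less than $\eta$ from $W$, and add $\Gamma$. As the boundary of a convex body in dimension $d\ge2$, $\Gamma$ is connected, and so the resulting set is connected. It contains $x$ and $L(x)$, and $g\ge g(x)$ on it. This proves the claim.

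Let $L'=L$ at regular points and $L'=L_g$ elsewhere. Then $(g,L')$ is a problem. Run the method on both problems with the same sample and the same random choices.

Suppose that none of the first $T(h)$ points lies in $D\cup V\cup L^{-1}(V)$. Then the two runs coincide until a search is started from a point which is not regular, and on $(f,L)$ such a search realizes $E\cup F$. Searches from regular points do not end in $H$. The deadline, applied to $(g,L')$, thus gives

$$\tfrac12\le P(E\cup F)+T(h)\big(\mu(D)+\mu(V)+\mu(L^{-1}(V))\big).$$

As $\eta\downarrow0$ the set $V$ decreases to the empty set, and (a) follows.

(b) Fix $\omega>0$. Let $\Pi$ be the union of the faces of a cubic grid in $\Omega$, so fine that it meets $M$ and $\Gamma$ and that $f$ varies by less than $\omega$ in each cell. The set $\Pi$ is connected. Let $\chi'$ be continuous with values in $[0,1]$, equal to 1 on $\Pi$ and to 0 outside a set of measure $\omega$. Put

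$$g':=g+\chi'\,(t-g)_+ .$$

Then $g'\ge t$ on $\Pi$, $\max_Mg'=t$, and the cap of $g'$ is $H$. We use the problem $(g',L_{g'})$.

Let $x\notin H$ satisfy $g'(x)=f(x)$ and $L_{g'}(x)\in H$. If $f(x)>t$, then $x\notin W$, and $C_{g'}(x)$ would have to cross $M$, which is impossible. So $f(x)\le t$.

If $C_{g'}(x)$ met $\Pi$, it would contain $\Pi$, and hence a point of $\Gamma$ better than all of $H$. Therefore $C_{g'}(x)$ lies in a single cell, and $t-\omega<f(x)\le t$.

An oblivious method takes the same decisions on both problems when the sampled values agree. Consequently

$$\tfrac12\le P(E)+T(h)\big(\mu(D)+\mu(V)+\omega+\mu(t-\omega<f\le t)\big).$$

Let $\eta,\omega\to0$. ∎

LEMMA 9. *Let $f$ have a single local optimum $z$.*

*(a) If $f$ is strictly increasing in $x_1$, some oblivious method with deadline $2h$ starts no search on $f$.*

*(b) If $f$ is concave, some method with deadline $d2^dh$ starts one search on $f$.*

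*Proof.* Let $b=1$ in case (a) and $b=d2^{d-1}$ in case (b). We first show that, for all $t$ and all windows with $z\notin W$,

$$\mu(I\cap\{f>t\})\le b\,\mu(M\cap\{f>t\}). \tag{5}$$

In the norm with unit ball $B$, a chord of $I$ has length at most 2, and a segment crossing the moat has length at least 2. So a chord of $I$ is continued on either side by an equally long segment of $M$. In case (a), integration over the lines parallel to the first axis gives (5).

In case (b), $f$ is non-increasing along rays from $z$. If a ray meets $I$ at distances between $r$ and $r+\ell$ from $z$, then $\ell\le r$, and it lies in $M$ between $r-\ell$ and $r$. Now (5) follows in polar coordinates from

$$(r+\ell)^d-r^d\le d2^{d-1}\ell r^{d-1}\le b\,\big(r^d-(r-\ell)^d\big).$$

The method is the following. In case (b) only, it starts a search from $X_1$. It does nothing else as long as its observations agree with $f$ and $L\equiv z$. At the first disagreement it starts searches from all sample points, past and future.

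Let a problem $(g,L')$ have a peak of order $h$ in $W$, with cap $G$, and put $t=\max_Mg$. Suppose first that $z\in W$ and $f(z)>t$, which can happen only in case (b). Then the first search either produces a disagreement or finds $z\in G$.

Otherwise (5) holds, trivially so if $z\in W$. The set $\{g\ne f\}$ contains both $G\setminus\{f>t\}$ and $M\cap\{f>t\}$, so it has measure at least $\mu(G)/b\ge1/(bh)$.

In either case, the peak is still missed at time $2bh$ with probability at most $2e^{-2}<1/2$. ∎

LEMMA 10. *Under the hypotheses of Theorem 6 there is $p\ge1$ with the following property. Let $W=c+3\overline B$ be one of the windows used, let $\rho\ge3^d$, and suppose that $\mu(W\cap\{t_1\le f\le t_2\})\ge\mu(W)/\rho$. Then*

$$|f(x+u)-f(x)|\le\rho^p(t_2-t_1)\|u\|_B\qquad\text{for all }x\in c+2\overline B,\ u\in\overline B,$$

*where $\|\cdot\|_B$ is the norm with unit ball $B$. For a polynomial of degree $m$ one may take $p=12m$.*

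*Proof.* Write $\varepsilon=t_2-t_1$ and $A=W\cap\{t_1\le f\le t_2\}$.

*Analytic functions on segments.* We first find $q\ge1$ with the following property. Let $J\subset\Omega$ be a segment, and let $\phi$ be the restriction of $f$ to $J$, parametrized by arc length. Then for all $t$ and all measurable $Q\subset J$ with $|Q|\ge\theta|J|>0$,

$$|J|\sup_J|\phi'|\le(2/\theta)^q\sup_Q|\phi-t|. \tag{6}$$

For a polynomial $v$ of degree at most $m$, the classical inequalities of Markov and Remez give $|J|\sup_J|v'|\le2m^2\sup_J|v|$ and

$$\sup_J|v|\le(4|J|/|Q|)^m\sup_Q|v|. \tag{7}$$

With $v=\phi-t$ they yield (6) with $q=4m$.

For analytic $f$ we use two published results.

- If $v$ is holomorphic in a complex ball, then (7) holds for all real segments in a given smaller concentric ball, with an exponent depending only on $v$ and the two balls (Brudnyi, 1999).
- The fibers of a projection of a compact semianalytic set have a uniformly bounded number of connected components (Gabrielov, 1968).

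Apply the first to $v(x,e)=e\cdot\nabla f(x)$. By compactness of $\Omega\times[-1,1]^d$, (7) holds with a single exponent $m_0$ on all sufficiently short segments of this set. Cut an arbitrary segment into a fixed number of short equal pieces. In one of them $Q$ has density at least $|Q|/|J|$, and passing from a piece to the next costs a factor $8^{m_0}$. So $\phi'$ satisfies (7) on every segment of $\Omega$, with a single exponent $m_1$.

By the second result, applied to the zeros of $v$ along lines, every $J$ splits into at most $k$ intervals on which $\phi$ is monotone, with $k$ independent of $J$.

Put $\beta=\sup_Q|\phi-t|$. One of these intervals contains a part of $Q$ of measure at least $\theta|J|/k$. Let $J'$ be the convex hull of that part. Then $\int_{J'}|\phi'|\le2\beta$, so $|\phi'|\le4\beta/|J'|$ on at least half of $J'$. By (7),

$$|J|\sup_J|\phi'|\le(8k/\theta)^{m_1+1}\beta,$$

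which gives (6).

*From segments to windows.* We use the ray argument of Brudnyi and Ganzburg (1973). Fix $x\in W$, and let $J_e$ be the part in $W$ of the ray from $x$ in direction $e$. In polar coordinates,

$$\mu(A)\le\int|J_e|^{d-1}|J_e\cap A|\,de,\qquad\mu(W)=\frac1d\int|J_e|^d\,de .$$

So $A$ has density at least $1/(d\rho)$ in some $J_e$. By (6), $|f(x)-t_1|\le2(2d\rho)^q\varepsilon$, and this holds for every $x\in W$.

Now let $x\in c+2\overline B$ and $\|u\|_B=1$. Apply (6) with $Q=J=[x,x+u]\subset W$. The derivative of $\lambda\mapsto f(x+\lambda u)$ on $[0,1]$ is at most $(8d\rho)^q\varepsilon\le\rho^{3q}\varepsilon$ in absolute value. So we may take $p=3q$.

*The $C^2$ case.* Let $r$ be the side of the cube $W$, let $G=\sup_W\|\nabla f\|$, and let $\Lambda=\sqrt d\,\sup_\Omega\|\nabla^2f\|$. It suffices to prove $rG\le C\rho^2\varepsilon$, where $C$ denotes constants depending only on $f$ and $d$.

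If $G\ge2\Lambda r$, the derivative of $f$ in some fixed direction is at least $G/2$ throughout $W$. Then $r^d/\rho\le\mu(A)\le Cr^{d-1}\varepsilon/G$, as required.

Suppose that $G<2\Lambda r$. The gradient and the Hessian never vanish together. So $\Omega$ is a finite union of cubes, on each of which a first or second derivative in some fixed direction is bounded away from 0. Within such a cube, each line in that direction meets $A$ in a set of length at most $C\sqrt\varepsilon$. Hence $r^d/\rho\le Cr^{d-1}\sqrt\varepsilon$, and $rG\le2\Lambda r^2\le C\rho^2\varepsilon$. ∎
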